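# A SHORT PROOF OF ZHU'S RATE THEOREM FOR THE FORWARD-BACKWARD SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the forward-backward algorithm for a solvable inclusion $0\in\mathcal T(z)+h(z)$ in $\mathbb R^n$, with $\mathcal T$ maximal monotone and $h$ co-coercive with modulus above $\frac12$. C. Zhu obtained linear, superlinear and sublinear rates from growth conditions on $\mathcal T^{-1}$ and $h^{-1}$ together with a regularity condition on tangent cones. We give a short proof of this theorem, with the same hypotheses and constants. The regularity condition says that three convex cones add up to $\mathbb R^n$. Decomposing the coordinate vectors accordingly bounds the error directly, and all the rates then come from one scalar inequality.

Under the same hypotheses, we also show that Zhu's two-step $Q$-rates for the iterates hold in one step.

**Keywords.** Forward-backward splitting, monotone operator, rate of convergence, polar cone, Fejér monotonicity, proximal point algorithm.

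## 1. Introduction.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\mathbb R^n$. An operator $\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* when $\langle z-z',w-w'\rangle\ge0$ for all $(z,w)$ and $(z',w')$ in its graph, and *maximal monotone* when it also has no proper monotone extension. A map $h:\mathbb R^n\to\mathbb R^n$ is *co-coercive with modulus* $\lambda>0$ when
$$\langle h(z)-h(z'),z-z'\rangle\ge\lambda|h(z)-h(z')|^2\quad\text{for all } z,z'.$$

Let $\bar Z$ be the set of solutions of $0\in\mathcal T(z)+h(z)$. The forward-backward algorithm is
$$y^k=z^k-h(z^k),\qquad z^{k+1}=(I+\mathcal T)^{-1}(y^k),\qquad k=0,1,2,\dots\tag{1.1}$$
The following is in force throughout.

**Assumption 1.1** (standing hypotheses). *$\mathcal T$ is maximal monotone, $h$ is co-coercive with modulus $\lambda>\frac12$, and $\bar Z\ne\emptyset$. We put $\rho=2\lambda-1>0$.*

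By Minty's theorem [9], $(I+\mathcal T)^{-1}$ is single-valued and defined everywhere. The fixed points of the map $z^k\mapsto z^{k+1}$ are the points of $\bar Z$. Gabay [7, Section 6] proved that under Assumption 1.1 every sequence $\{z^k\}$ from (1.1) converges to such a point.

Zhu [14, Theorems 3.3–3.5] estimated the speed of convergence without assuming strong monotonicity or a unique solution. The hypotheses, recalled in Section 2, are a regularity condition and growth conditions of the kind used by Luque [8] for the proximal point algorithm. Zhu's proof first bounds an angle away from zero. It does so by extracting a limiting direction of the errors and running one argument by contradiction inside another. It then develops separate ratio estimates for $\{y^k\}$ and $\{z^k\}$ and examines them in three regimes. Limiting directions were later studied by Rockafellar [13] and by Bauschke, Krishan Lal and Wang [3].

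Another route to rates goes through error bounds for an intersection of convex sets, as in Bauschke, Noll and Phan [4] and Borwein, Li and Tam [6]. Their linear convergence theorems give $R$-rates and assume that the sets are boundedly linearly regular. Zhu's hypotheses do not imply this, as we explain at the end of Section 3. For convex minimization, Bello-Cruz, Li and Nghia [5] obtain $Q$-linear convergence of the iterates from metric subregularity of the subdifferential of the whole objective. We know of no earlier proof of Zhu's full theorem other than the original.

The proof below keeps Zhu's elementary descent inequalities and makes two changes. First, we use the regularity condition in polar form. The angle bound then becomes a direct estimate of the coordinates of the error, with no subsequences, limiting directions or contradictions. Second, the errors of $\{y^k\}$ and $\{z^k\}$ interlace, so one recurrence serves both sequences in all three regimes. Besides Minty's theorem, the only outside result used for the main theorem is the following textbook form of the separation theorem.

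**Proposition 1.2** [11, Corollary 11.7.3]. *If a convex cone $K\subset\mathbb R^n$, closed or not, differs from $\mathbb R^n$, then some $u\ne0$ satisfies $\langle u,e\rangle\le0$ for all $e\in K$.*

Section 2 contains the basic inequalities and the hypotheses. Section 3 proves Zhu's theorem (Theorem 3.2 and Corollary 3.3), and then adds the one-step rates and the polyhedral case. Section 4 treats the proximal point algorithm with variable parameters.

## 2. Basic Properties.

The facts in this section are known; compare [12, Proposition 1] and [14, Section 2]. We include their proofs.

**Proposition 2.1** (the two half-steps). *For $w\in\mathcal T(z)$ and $w'\in\mathcal T(z')$,*
$$|z-z'|^2+|w-w'|^2\le|(z+w)-(z'+w')|^2.\tag{2.1}$$
*For all $z,z'\in\mathbb R^n$,*
$$|(I-h)(z)-(I-h)(z')|^2+\rho|h(z)-h(z')|^2\le|z-z'|^2.\tag{2.2}$$
*Moreover, $h$ takes a single value $\bar v$ on $\bar Z$.*

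*Proof.* Expand the squares, using monotonicity for (2.1) and co-coercivity for (2.2). If $z,z'\in\bar Z$, monotonicity of $\mathcal T$ gives $\langle h(z)-h(z'),z-z'\rangle\le0$, so $h(z)=h(z')$ by co-coercivity. $\square$

Both half-steps of (1.1) are thus nonexpansive. Hence, if $z^k\to\bar z$, then $\bar z\in\bar Z$, and $|z^k-p|$ decreases to $|\bar z-p|$ for each $p\in\bar Z$. Squaring $|\bar z-p|\le|z^k-p|$ gives
$$\langle p-\bar z,z^k-\bar z\rangle\le\tfrac12|z^k-\bar z|^2\qquad(p\in\bar Z).\tag{2.3}$$
This inequality is implicit in [14, Lemma 3.1] and explicit in [3, (3.7)].

Put $Z_{\mathcal T}=\mathcal T^{-1}(-\bar v)$ and $Z_h=h^{-1}(\bar v)$, so that $\bar Z=Z_{\mathcal T}\cap Z_h$.

**Definition 2.2** (growth conditions). *Let $r,\alpha,s,\beta>0$. The growth conditions hold with $(r,\alpha)$ and $(s,\beta)$ if, for some $\delta>0$,*
$$\begin{aligned}
\operatorname{dist}(Z_{\mathcal T},z)&\le\alpha|w+\bar v|^r&&\text{whenever } w\in\mathcal T(z),\ |w+\bar v|<\delta,\\
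\operatorname{dist}(Z_h,z)&\le\beta|h(z)-\bar v|^s&&\text{whenever } |h(z)-\bar v|<\delta.
\end{aligned}$$

For $S\subset\mathbb R^n$, let $S^\circ=\{u:\langle u,x\rangle\le0\text{ for all }x\in S\}$, and let $\operatorname{cone}S$ consist of the finite nonnegative combinations of points of $S$. The normal and tangent cones of $C$ at $z\in C$ are $N_C(z)=(C-z)^\circ$ and $T_C(z)=N_C(z)^\circ$. In particular, $C-z\subset T_C(z)$.

**Definition 2.3** (regularity). *The regularity condition holds at $\bar z\in\bar Z$ if*
$$T_{Z_{\mathcal T}}(\bar z)\cap T_{Z_h}(\bar z)\cap N_{\bar Z}(\bar z)=\{0\}.\tag{2.4}$$

Zhu assumes (2.4) at every solution. It is needed only at the limit of the iterates.

**Normalization.** Given $\bar z\in\bar Z$, put $\bar y=\bar z-\bar v$. Replacing $\mathcal T$ by $\mathcal T(\cdot+\bar z)+\bar v$ and $h$ by $h(\cdot+\bar z)-\bar v$ turns the sequences (1.1) into $z^k-\bar z$ and $y^k-\bar y$. All hypotheses and constants are preserved. In proofs about a fixed sequence, we therefore take $\bar z=\bar y=\bar v=0$.

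## 3. Rates for the Splitting Algorithm.

Let (1.1) generate a sequence with $z^k\to\bar z$ and $z^k\ne\bar z$ for all $k$. Define
$$d_k=\max\{\operatorname{dist}(T_{Z_{\mathcal T}}(\bar z),z^k-\bar z),\ \operatorname{dist}(T_{Z_h}(\bar z),z^k-\bar z)\},$$
$$\sigma_k=\frac{d_k}{|z^k-\bar z|}\in[0,1],\qquad \sigma=\liminf_{k\to\infty}\sigma_k.$$
The constant called $\sigma$ in [14] is any positive lower bound for this limit inferior. Our choice gives the strongest form of the estimates there.

**Lemma 3.1.** *If the regularity condition holds at $\bar z$, then $\sigma>0$.*

*Proof.* The left side of (2.4) is the polar of the convex cone
$$K=N_{Z_{\mathcal T}}(0)+N_{Z_h}(0)+\operatorname{cone}\bar Z.\tag{3.1}$$
So $K=\mathbb R^n$ by Proposition 1.2. Fix a vector $e$ and write $e=a+b+c$ according to (3.1).

For every $x\in T_{Z_{\mathcal T}}(0)$ we have $\langle a,z^k\rangle\le\langle a,z^k-x\rangle$, and therefore $\langle a,z^k\rangle\le|a|d_k$. In the same way $\langle b,z^k\rangle\le|b|d_k$. Bounding $\langle c,z^k\rangle$ by (2.3), we get
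$$\langle e,z^k\rangle\le(|a|+|b|)\,d_k+O(|z^k|^2).$$
Let $e$ run through the $n$ coordinate vectors and their negatives. This yields $|z^k|\le Md_k+O(|z^k|^2)$ for a constant $M>0$, so $\sigma\ge1/M$. $\square$

Note that $M$ can be chosen to depend only on the three cones in (3.1).

**Theorem 3.2** ($Q$-rates; Zhu [14, Theorems 3.3 and 3.5]). *Under Assumption 1.1, let (1.1) generate a sequence with $z^k\to\bar z$ and $z^k\ne\bar z$ for all $k$. Assume the regularity condition at $\bar z$ and the growth conditions with $(r,\alpha)$ and $(s,\beta)$. Put*
$$\bar t=\min\{r,s\},\qquad \kappa(x)=\min\{(x/\alpha)^{2/r},\ \rho(x/\beta)^{2/s}\},\qquad \gamma=(1+\kappa(\sigma))^{-1/2}.$$
*Then $y^k\to\bar y$, $y^k\ne\bar y$, and each of the two quotients*
$$q_k(t)=\frac{|y^{k+1}-\bar y|}{|y^k-\bar y|^t},\qquad q_k(t)=\frac{|z^{k+2}-\bar z|}{|z^k-\bar z|^t}$$
*has the following properties.*

(a) *If $\bar t=1$, then $\limsup_k q_k(1)\le\gamma<1$.*

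(b) *For any value of $\bar t$, the sequence $q_k(\bar t)$ is bounded. Hence $q_k(t)\to0$ whenever $0<t<\bar t$.*

In the terminology of [14], part (a) is $Q$-linear convergence. Part (b) gives $Q$-superlinear convergence of order $\bar t$ when $\bar t>1$, and $Q$-sublinear convergence when $\bar t<1$. For $\{z^k\}$ these are two-step rates.

*Proof.* Put $w^k=y^{k-1}-z^k\in\mathcal T(z^k)$ and $v^k=h(z^k)$. Proposition 2.1 with $z'=w'=0$ gives
$$|z^k|^2+|w^k|^2\le|y^{k-1}|^2,\qquad |y^k|^2+\rho|v^k|^2\le|z^k|^2.\tag{3.2}$$
Thus $y^k,w^k,v^k\to0$, and the errors interlace:
$$0<|z^{k+1}|\le|y^k|\le|z^k|.\tag{3.3}$$
By (3.3) the second quotient is at most the first, so we need only treat the first.

Let $k$ be large. The sets $Z_{\mathcal T}$ and $Z_h$ lie in their tangent cones at $0$, so the growth conditions give $d_k\le\alpha|w^k|^r$ or $d_k\le\beta|v^k|^s$. In either case,
$$|w^k|^2+\rho|v^k|^2\ \ge\ \kappa(d_k)\ \ge\ \kappa(\sigma_k)|z^k|^{2/\bar t},\tag{3.4}$$
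where the second inequality uses $d_k=\sigma_k|z^k|$ and $|z^k|\le1$. Add the inequalities (3.2), and use (3.4) and $|z^k|\ge|y^k|$, to obtain
$$|y^k|^2+\kappa(\sigma_k)|y^k|^{2/\bar t}\le|y^{k-1}|^2.\tag{3.5}$$
Since $\kappa$ is continuous and increasing, $\liminf_k\kappa(\sigma_k)=\kappa(\sigma)$, which is positive by Lemma 3.1. Setting $\bar t=1$ in (3.5) gives (a). Dropping the first term of (3.5) gives (b). $\square$

**Corollary 3.3** ($R$-rates; cf. [14, Theorem 3.4]). *Under the hypotheses of Theorem 3.2, let $\varepsilon_k$ denote either $|y^k-\bar y|$ or $|z^k-\bar z|$. If $\bar t=1$, then $\limsup_k\varepsilon_k^{1/k}\le\gamma$. If $1<t<\bar t$, then $\varepsilon_k^{1/t^k}\to0$.*

*Proof.* If $\bar t=1$, part (a) gives $|y^k|=O(\eta^k)$ for every $\eta>\gamma$. If $1<t<\tau<\bar t$, part (b) gives an index $m$ with $|y^m|<1$ and $|y^k|\le|y^m|^{\tau^{k-m}}$ for all $k\ge m$. By (3.3) the same bounds hold for $|z^{k+1}|$. Now take roots. $\square$

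This completes the proof of Zhu's theorem. The next result strengthens it.

**Theorem 3.4** (one-step $Q$-rates on $\{z^k\}$). *Under the hypotheses of Theorem 3.2, conclusions* (a) *and* (b) *also hold, with the same $\gamma$, for*
$$q_k(t)=\frac{|z^{k+1}-\bar z|}{|z^k-\bar z|^t}.$$

*Proof.* If $\bar t<1$, then $q_k(\bar t)\le|z^k|^{1-\bar t}$ by (3.3). If the normalized $h$ vanishes identically, then $z^k=y^k$ and Theorem 3.2 applies. So assume $\bar t\ge1$ and $h\not\equiv0$.

Take the infimum over $z'\in Z_h$ in (2.2). Whenever $|h(z)|<\delta$, this gives
$$\operatorname{dist}^2(Z_h,z-h(z))+\rho|h(z)|^2\le\operatorname{dist}^2(Z_h,z)\le\beta^2|h(z)|^{2s}.\tag{3.6}$$
The continuous function $|h|$ vanishes at $0$ but not everywhere, so it takes arbitrarily small positive values. Since $s\ge1$, (3.6) forces $s=1$ and $\rho\le\beta^2$. In particular, $\bar t=1$.

Put $E_k=\rho|v^k|^2+|w^{k+1}|^2$. By (3.2), $E_k\le|z^k|^2-|z^{k+1}|^2$. For large $k$, the identity $z^{k+1}=y^k-w^{k+1}$, (3.6) and the Cauchy–Schwarz inequality give
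$$\operatorname{dist}(Z_h,z^{k+1})\le\sqrt{\beta^2-\rho}\,|v^k|+|w^{k+1}|\le\beta(E_k/\rho)^{1/2}.$$
Also $\operatorname{dist}(Z_{\mathcal T},z^{k+1})\le\alpha E_k^{r/2}$. As in (3.4), it follows that
$$|z^k|^2-|z^{k+1}|^2\ge E_k\ge\kappa(d_{k+1})\ge\kappa(\sigma_{k+1})|z^{k+1}|^2.$$
This proves (a), and hence (b). $\square$

The first inequality in (3.6), and the device of carrying a distance from one iterate to another, appear in [4, Corollary 3.4 and Theorem 6.1]. Combining them as above loses nothing in the constant. The proof also shows that $s>1$ forces $h$ to be constant. The case $\bar t>1$ therefore arises only when (1.1) is a proximal point iteration.

Call an operator *polyhedral* if its graph is a finite union of convex polyhedra.

**Corollary 3.5** (polyhedral operators; cf. [14, Corollary 3.6]). *Under Assumption 1.1, let $\mathcal T$ and $h$ be polyhedral. There are $\alpha,\beta,\sigma_0>0$, independent of $z^0$, with the following property. Every sequence (1.1) that does not reach $\bar Z$ in finitely many steps satisfies the linear estimates of Theorem 3.2, Corollary 3.3 and Theorem 3.4, with $\gamma$ replaced by*
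$$\bigl(1+\min\{(\sigma_0/\alpha)^2,\ \rho(\sigma_0/\beta)^2\}\bigr)^{-1/2}.$$

*Proof.* The sequence converges to some $\bar z\in\bar Z$ by Gabay's theorem. Robinson [10] proved that, for a polyhedral operator $F$ and a point $w_0$ of its domain, there is $\mu>0$ such that $\operatorname{dist}(F(w_0),z)\le\mu|w-w_0|$ for all $w$ near $w_0$ and all $z\in F(w)$. Applied to $\mathcal T^{-1}$ and $h^{-1}$, this gives the growth conditions with $r=s=1$.

The sets $Z_{\mathcal T}$ and $Z_h$ are convex, being preimages of points under maximal monotone operators. They are also finite unions of polyhedra, so they are polyhedra. For a polyhedron $C$, the cone $T_C(z)=\operatorname{cone}(C-z)$ is cut out by the constraints active at $z$. Hence $T_{Z_{\mathcal T}}(\bar z)\cap T_{Z_h}(\bar z)=T_{\bar Z}(\bar z)$, which implies (2.4).

For the same reason, only finitely many triples of cones occur in (3.1) as $\bar z$ varies. One constant $M$ therefore serves for all $\bar z$, and we take $\sigma_0=1/M$. $\square$

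Lemma 3.1 is an estimate along the sequence only, and the hypotheses do not provide a linear error bound for $Z_{\mathcal T}\cap Z_h$ on bounded sets. Indeed, Bauschke, Borwein and Tseng [2] constructed closed convex cones $A,B\subset\mathbb R^4$ with two properties:

- $T_A\cap T_B=T_{A\cap B}$ at every point of $A\cap B$;
- bounded linear regularity fails, that is, on some bounded set $\operatorname{dist}(A\cap B,\cdot)$ is not bounded by any multiple of $\max\{\operatorname{dist}(A,\cdot),\operatorname{dist}(B,\cdot)\}$.

Take $\mathcal T=N_A$ and $h=I-P_B$, where $P_B$ is the projection onto $B$. Then $Z_{\mathcal T}=A$ and $Z_h=B$, and Assumption 1.1, regularity and the growth conditions all hold, with $\lambda=r=s=1$.

## 4. Rates for the Proximal Point Algorithm.

Now let $h=0$, so that $\bar v=0$ and $Z_{\mathcal T}=\bar Z$, and allow parameters $c_k>0$:
$$z^{k+1}=(I+c_k\mathcal T)^{-1}(z^k).\tag{4.1}$$
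For completeness we recover Zhu's result for (4.1). It rests on the asymptotic equality of $\operatorname{dist}(\bar Z,z^k)$ and $|z^k-\bar z|$, which comes from [14, Lemma 4.1]; see also [13]. We again obtain what is needed by testing the error against finitely many vectors.

**Theorem 4.1** (variable parameters; cf. [14, Theorem 4.3]). *Let (4.1) generate a sequence with $z^k\to\bar z$ and $z^k\ne\bar z$ for all $k$. Assume the growth condition on $\mathcal T^{-1}$ with $(r,\alpha)$, and assume $\bar c=\liminf_k c_k>0$. Then*
$$L:=\limsup_{k\to\infty}\frac{|z^{k+1}-\bar z|}{|z^k-\bar z|^r}\le\frac{\alpha}{\bar c^{\,r}}.$$
*If $r=1$, then also $L\le(1+(\bar c/\alpha)^2)^{-1/2}$. Both bounds are read as $0$ when $\bar c=\infty$.*

*Proof.* The vectors $w^{k+1}=(z^k-z^{k+1})/c_k\in\mathcal T(z^{k+1})$ tend to $0$. The graph of $\mathcal T$ is closed, so $\bar z\in\bar Z$, and we may take $\bar z=0$. By (2.1) applied to $c_k\mathcal T$,
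$$|z^{k+1}-p|^2+c_k^2|w^{k+1}|^2\le|z^k-p|^2\qquad(p\in\bar Z).\tag{4.2}$$
In particular, (2.3) remains valid.

Fix $\varepsilon>0$ and choose a finite $\varepsilon$-net within the set $\{p/|p|:p\in\bar Z,\ p\ne0\}$. By (2.3), for large $k$ each vector $e$ of the net satisfies $\langle e,z^k\rangle\le\varepsilon|z^k|$. For these $k$ and all $p\in\bar Z$, we then have $\langle p,z^k\rangle\le2\varepsilon|p||z^k|$, and so
$$|z^k-p|^2\ge|z^k|^2-4\varepsilon|p||z^k|+|p|^2\ge(1-4\varepsilon^2)|z^k|^2.$$
Hence $\theta_k:=\operatorname{dist}(\bar Z,z^k)/|z^k|$, which is at most $1$, tends to $1$.

For large $k$, the growth condition and (4.2) with $p=0$ give
$$|z^{k+1}|^2+c_k^2\bigl(\theta_{k+1}|z^{k+1}|/\alpha\bigr)^{2/r}\le|z^k|^2.$$
Dropping the first term gives the first bound, and setting $r=1$ gives the second. $\square$

For polyhedral $\mathcal T$, Robinson's theorem supplies the growth condition with $r=1$, which recovers [14, Corollary 4.4].
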